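# PARTIAL ANALYTICITY OF OPTIMAL CONTROLS AND LAGRANGE MULTIPLIERS FOR NONDEGENERATE LINEAR-QUADRATIC ELLIPTIC PROBLEMS WITH MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex linear-quadratic control problems with constant matrices and finitely many mixed control-state constraints are studied for systems $-\Delta y+Ay=Bu$ in any dimension. For smooth nondegenerate data, every locally bounded solution of the optimality system is shown to be smooth outside a closed set of measure zero. There the active sets are locally constant, and controls and multipliers are analytic if the data are. Nondegeneracy is an explicit and generic condition on the data. No Tikhonov term, no linear independence of the constraints and no hypothesis on the shape of the active sets is needed. For a single equation, the result is extended to a pure state constraint, whose multiplier is a measure.

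**Key words.** Optimal control, elliptic system, bottleneck problem, Lagrange multiplier, partial regularity, singular control, free boundary.

**AMS subject classifications.** 49N60, 49K20, 49N10, 35R35

## 1. Introduction

The subject of this paper is the regularity of the solutions of

$$\min J(y,u):=\int_\Omega \Big(\tfrac12\, w\cdot Qw+a(x)\cdot w\Big)dx,\qquad w=(y,u),\tag{1.1}$$

subject to the elliptic system

$$-\Delta y+Ay=Bu\quad\text{in }\Omega\tag{1.2}$$

with homogeneous Dirichlet or Neumann conditions, and to the constraints

$$s:=Cy+Du+b(x)\ge 0\quad\text{a.e. in }\Omega .\tag{1.3}$$

The state $y$, the control $u$ and the slack $s$ have $n$, $m$ and $k$ components. The case $Q=0$ is the elliptic counterpart of the continuous linear programs of bottleneck type [17].

Rösch and Tröltzsch [14] proved, for a semilinear equation, that the multipliers of bottleneck constraints are bounded functions. If the cost is uniformly convex in $u$ and the active sets are suitably separated, Lipschitz continuity is known [15], [11]. Without these hypotheses, controls and multipliers may jump. Boundedness then leaves a basic question open: is the solution made up of smooth pieces, on each of which a fixed set of constraints is active? A priori, an active set might be a Cantor set of positive measure.

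In one variable this question has a long history. Perold [12] studied basic solutions of continuous linear programs. Pullan [13] proved piecewise analyticity for separated programs; see also [16]. In general, switchings can accumulate, as in Fuller's example [10]. Boarotto and Sigalotti [7] obtained smoothness outside a countable set for generic single-input time-optimal problems.

In several variables, the free boundary of the classical obstacle problem is a null set [8]. The proof uses the maximum principle, which optimality systems lack. For state constraints, the structure of the multiplier in [5] and the free boundary regularity in [1] are obtained under hypotheses on the active set. Sobolev regularity without such hypotheses is proved in [9].

Our main result, Theorem 5.2, answers the question in every dimension, for arbitrary constant matrices with $Q\ge0$ and smooth data that are nondegenerate in the sense of Definition 3.1. *If the control and the multipliers are locally bounded, then there is an open set of full measure on which the active sets are locally constant and all unknowns are smooth. They are analytic there if the data are analytic.* Singular controls of any order and overlapping constraints are included. Theorem 5.3 shows that this structure is stable under perturbation of the data. Theorem 7.1 treats a pure state constraint for a single equation.

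We reduce the optimality system to a complementarity problem for a matrix polynomial in $-\Delta$. This operator can have any order and need be neither elliptic nor symmetric. The key step is a localized Gårding inequality for it, with an error of type $L^1\times L^\infty$. This is where bounded multipliers are needed. The iteration that follows is modelled on the energy method for dead cores [6], [3].

We do not treat semilinear equations, variable matrices or degenerate analytic data, and we obtain no bound on the dimension of the exceptional set.

**Assumptions.** $\Omega\subset\mathbb R^N$ is a bounded Lipschitz domain. The matrices $A,B,C,D,Q$ are constant, and $Q$ is symmetric and positive semidefinite. The data $a,b$ are bounded and belong to $C^\infty(\Omega)$. The equation $-\Delta y+Ay=z$ with the chosen boundary condition has a unique weak solution $y=Gz$, and $G:L^q(\Omega)^n\to L^\infty(\Omega)^n$ is continuous for some $2\le q<\infty$.

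Inequalities between vectors and numbers are meant componentwise. Subscripts $y,u$ denote the two blocks of a vector in $\mathbb R^{n+m}$, and $c$ is a generic constant.

## 2. Bounded Lagrange multipliers

Let $u\in L^\infty(\Omega)^m$ be optimal among bounded controls, with state $y$. We use the following constraint qualification: there are $u_0,u_1\in L^\infty(\Omega)^m$ and $\varepsilon>0$ with

$$CGBu_0+Du_0+b\ge\varepsilon,\tag{2.1}$$

$$(Cy+Du_1+b)_i\ge\varepsilon\quad\text{whenever the row $D_i$ is not zero.}\tag{2.2}$$

The next result is known in essence [4], [14], [15]. We include a proof for systems.

**THEOREM 2.1.** *Under (2.1)–(2.2) there are $p\in L^{q'}(\Omega)^n$ and nonnegative Radon measures $\mu_1,\dots,\mu_k$ such that, in the sense of distributions,*

$$-\Delta p+A^Tp=(Qw+a)_y-C^T\mu,\tag{2.3}$$

$$B^Tp+(Qw+a)_u=D^T\mu,\tag{2.4}$$

$$s\ge0,\qquad \mu\ge0,\qquad s_i\mu_i=0\quad(1\le i\le k).\tag{2.5}$$

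*If $D_i\neq0$, then $\mu_i$ is a function with $\mu_i\le c(1+|p|)$. Moreover, $p$ and $\mu$ are locally bounded in every open set in which the other multipliers vanish. This applies to $\Omega$ itself if $D$ has no zero row.*

*Proof.* By (2.1) and convexity, there is a nonnegative functional $\mathbf m$ on $L^\infty(\Omega)^k$ with $\mathbf m(s)=0$ and

$$\int(Qw+a)\cdot(GBh,h)\,dx=\mathbf m(CGBh+Dh)\qquad\forall h\in L^\infty(\Omega)^m.$$

Define $p\in L^{q'}$ by $\int p\cdot z=\int(Qw+a)_y\cdot Gz-\mathbf m(CGz)$. Then

$$\mathbf m(Dh)=\int\big(B^Tp+(Qw+a)_u\big)\cdot h\,dx.$$

Let $\mu$ be the restriction of $\mathbf m$ to $C_c(\Omega)^k$. We have (2.4), and the choice $z=(-\Delta+A)\varphi$ with test functions $\varphi$ gives (2.3). For scalar $0\le\varphi\in L^\infty$ we have $\mathbf m(\varphi s)=0$. Hence, if $D_i\ne0$,

$$\varepsilon\,\mathbf m_i(\varphi)\le \mathbf m\big(\varphi(s+D(u_1-u))\big)\le c\int\varphi\,(1+|p|)\,dx .$$

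Thus $\mathbf m_i$ has a density bounded by $c(1+|p|)$. If $D_i=0$, then $s_i$ is continuous in $\Omega$. In both cases (2.5) follows.

Where the multipliers with $D_i=0$ vanish, $|\Delta p|\le c(1+|p|)$. Finitely many applications of interior $W^{2,r}$ estimates and Sobolev's inequality show that $p$ is locally bounded there. $\square$

We call (1.2), (2.3)–(2.5) the *optimality system* and write $X=(y,u,p,\mu)$. Sections 3–5 are local. They use no boundary conditions and apply on any open subset of $\Omega$.

## 3. Nondegenerate data and a complementarity problem

Let $I\cup K=\{1,\dots,k\}$. We append to (1.2), (2.3), (2.4) the equations

$$s_i=0\quad(i\in I),\qquad \mu_i=0\quad(i\in K),$$

and write the resulting linear system as

$$L_{IK}(-\Delta)X=F_{IK}.\tag{3.1}$$

Here $L_{IK}(\lambda)$ is a polynomial matrix with $2n+m+|I|+|K|$ rows and $2n+m+k$ columns. The entries of $F_{IK}$ are zeros and, up to sign, the components of $a$ and the $b_i$ with $i\in I$.

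**DEFINITION 3.1.** *The data $(a,b)$ are nondegenerate if the following holds for each pair $(I,K)$ for which the rows of $L_{IK}(\lambda)$ are linearly dependent over $\mathbb R(\lambda)$: there is a polynomial row $r(\lambda)$ with*

$$rL_{IK}=0\qquad\text{and}\qquad r(-\Delta)F_{IK}\ne0\ \text{ a.e.}$$

Thus finitely many functions, computed from the data alone, must not vanish on a set of positive measure. Analytic data on a domain only have to avoid finitely many linear differential identities. Section 6 lists such functions for a single equation.

**LEMMA 3.2.** *Let $A-\tau^2\,\mathrm{Id}$ be invertible. For any smooth $(a,b)$, the data $(a,b)+e^{\tau x_1}\zeta$ are nondegenerate for all $\zeta\in\mathbb R^{n+m+k}$ outside a countable union of affine hyperplanes.*

If $A$ is invertible, almost every constant shift therefore suffices.

*Proof.* For each dependent pair, choose $r\neq0$ with $rL_{IK}=0$ and with entries having no common factor. Then $r^0=r(-\tau^2)\ne0$.

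Suppose that the entries of $r^0$ belonging to (2.3), (2.4) and the equations $s_i=0$ all vanish. Then the $y$-columns of $r^0L_{IK}(-\tau^2)=0$ show that the entries belonging to (1.2) vanish. The $\mu$-columns show the same for the remaining entries, a contradiction.

Hence the perturbation adds $e^{\tau x_1}l(\zeta)$ to $r(-\Delta)F_{IK}$, where $l$ is a nonzero linear form. The function $e^{-\tau x_1}r(-\Delta)F_{IK}$ has at most countably many level sets of positive measure. $\square$

We call $I$ a *basis* if the square matrix $L_I:=L_{I,I^c}$ has a determinant that is not the zero polynomial. We also put $F_I:=F_{I,I^c}$.

**LEMMA 3.3.** *Let the data be nondegenerate and let $X\in L^\infty_{\rm loc}$ solve the optimality system. For almost every $x$, the set $I=\{i:s_i(x)=0\}$ is a basis, and $\mu_i(x)>0$ for all $i\in I$.*

*Proof.* Let $E$ be the set of points at which $\{i:s_i=0\}=I$ and $\{i:\mu_i=0\}=K$. Suppose that $|E|>0$. The residual $Z=L_{IK}(-\Delta)X-F_{IK}$ is locally bounded and vanishes on $E$.

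Assume that the rows of $L_{IK}$ are dependent, and take $r=\sum_{j=0}^l r_j\lambda^j$ from Definition 3.1. Define distributions

$$T_l=r_lZ,\qquad T_j=-\Delta T_{j+1}+r_jZ\quad(j<l).$$

Then $T_0=-r(-\Delta)F_{IK}$ is smooth. Elliptic regularity and upward induction give $T_j\in H^2_{\rm loc}$ for all $j\ge1$. The Laplacian of an $H^2_{\rm loc}$ function vanishes a.e. on its zero set. Downward induction therefore gives $T_j=0$ a.e. on $E$ for all $j$. For $j=0$ this contradicts nondegeneracy.

So the rows are independent. This forces $|I|+|K|\le k$, hence $K=I^c$ and $\det L_I\ne0$. $\square$

For a basis $I$, we put

$$(v_i,g_i)=(s_i,\mu_i)\quad(i\in I),\qquad (v_i,g_i)=(\mu_i,s_i)\quad(i\notin I).\tag{3.2}$$

Then $v\ge0$ and $v\cdot g=0$. By Lemma 3.3, almost every point has a basis with $g>0$ at that point. We have to show that $v$ vanishes in a whole neighborhood, although $g$ is merely bounded.

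**LEMMA 3.4.** *For each basis $I$ there is a polynomial $k\times k$ matrix $P$ with*

$$\xi\cdot P(\lambda)\xi\ge-\frac{c\,|\xi|^2}{1+\lambda}\qquad(\lambda\ge0,\ \xi\in\mathbb R^k),\tag{3.3}$$

*such that every locally bounded solution of the optimality system satisfies*

$$g=P(-\Delta)v+h,\qquad h\in W^{2,r}_{\rm loc}\ \text{ for all }r<\infty.\tag{3.4}$$

*The local norms of $h$ are controlled by local bounds for $X$ and for finitely many derivatives of the data.*

*Proof.* Order the last $k$ equations by their index. Then $L_I(-\Delta)X=F_I+(0,v)$. Moreover, $g=\Gamma X+g^0$ with a constant matrix $\Gamma$, where $g^0$ consists of zeros and components of $b$.

Define a rational matrix by $M(\lambda)\xi=\Gamma L_I(\lambda)^{-1}(0,\xi)$. For large real $\lambda$, the vector $(y,u,p,\mu)=L_I(\lambda)^{-1}(0,\xi)$ satisfies

$$\xi\cdot M(\lambda)\xi=\mu\cdot(Cy+Du)=w\cdot Qw-p\cdot\big((\lambda+A)y-Bu\big)=w\cdot Qw\ge0.$$

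Let $P$ be the polynomial part of $M$. Since $M-P=O(1/\lambda)$, we obtain (3.3).

Put $d=\det L_I$ and $h=g-P(-\Delta)v$. Applying the adjugate of $L_I$ gives

$$d(-\Delta)h=\big(d(M-P)\big)(-\Delta)v+(\text{derivatives of the data}).$$

The matrix $d(M-P)$ is polynomial of degree less than $\deg d$, and it is zero if $d$ is constant. Interior estimates for the elliptic operator $d(-\Delta)$ complete the proof. $\square$

## 4. A localized Gårding inequality

In this section, $P$ is any polynomial matrix satisfying (3.3), and $t=1/\lambda$. We first sort the components of $v$ by their order of smoothness.

**LEMMA 4.1.** *There are integers $n_i\ge0$ and a matrix $U$, with $U$ and $U^{-1}$ polynomial in $t$, that have the following properties.*

*(i) The rows of $U$ have the form $U_i=t^{n_i}(E_iP+E_i')$, where the rows $E_i,E_i'$ are polynomial in $t$.*

*(ii) The $(i,j)$ entry of $\tilde P=U^{-T}PU^{-1}$ is a Laurent polynomial in $\lambda$ of degree at most $\min\{n_j,(n_i+n_j)/2\}$.*

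*Proof.* Apply the Smith normal form over $\mathbb R[t]$ to $t^lP$, with $l$ large. This gives $P=W\operatorname{diag}(d_i)\,U$, where $U$ and $W$ are invertible over $\mathbb R[t]$ and the $d_i$ are Laurent polynomials. Let $n_i$ be the degree of $d_i$ in $\lambda$ if this is positive, and let $n_i=0$ otherwise.

If $n_i=0$, then (i) is trivial. Otherwise $d_i=\lambda^{n_i}\pi(t)$ with $\pi(0)\ne0$, and $\pi U_i=t^{n_i}(W^{-1})_iP$. Choose polynomials with $\alpha\pi+\beta t^{n_i}=1$. Then

$$U_i=t^{n_i}\big(\alpha(W^{-1})_iP+\beta U_i\big).$$

For (ii), the identity $\tilde P=U^{-T}W\operatorname{diag}(d_j)$ gives $\tilde P_{ij}=O(\lambda^{n_j})$. By (3.3), the symmetric part of $\tilde P+\mathrm{Id}$ is positive for large $\lambda$. Its $2\times2$ minors yield

$$\tilde P_{ij}+\tilde P_{ji}=O(\lambda^{(n_i+n_j)/2}).$$

One of the two summands is $O(\lambda^{\min\{n_i,n_j\}})$. Hence both are $O(\lambda^{(n_i+n_j)/2})$. $\square$

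Next we need a local substitute for negative powers of $-\Delta$. Fix an integer $l_0$ larger than every power of $t$ that occurs below; it depends only on $P$. Let $\Phi$ be the radial fundamental solution of $(-\Delta)^{l_0}$, multiplied by a radial cut-off function that is supported in $B_1$ and equals $1$ near $0$. The derivatives of $\Phi$ of order less than $2l_0$ are integrable, and

$$(-\Delta)^{l_0}\Phi=\delta_0-\omega,\qquad \omega\in C_c^\infty(B_1)\text{ radial},\qquad \int\omega=1.$$

For $0<\rho\le1$ put $\Phi_\rho=\rho^{2l_0-N}\Phi(\cdot/\rho)$ and $\omega_\rho=\rho^{-N}\omega(\cdot/\rho)$. For a scalar or matrix Laurent polynomial $\alpha$ without powers below $\lambda^{-l_0}$, define

$$\alpha[v]=(\lambda^{l_0}\alpha)(-\Delta)(\Phi_\rho*v),\qquad v^\sharp=1[v]=v-\omega_\rho*v.$$

If $\pi$ is polynomial in $\lambda$, then

$$(\pi\alpha)[v]=\pi(-\Delta)\,\alpha[v],\qquad(\alpha\pi)[v]=\alpha[\pi(-\Delta)v].$$

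For $1\le j\le l_0$, the map $v\mapsto t^j[v]$ is the convolution with a kernel $K_j$ supported in $B_\rho$, and

$$\|K_j\|_{L^1}+\rho\|\nabla K_j\|_{L^1}\le c\rho^{2j}.\tag{4.1}$$

Finally, let $\eta_\rho=2\omega_\rho-\omega_\rho*\omega_\rho$. This smooth kernel is supported in $B_{2\rho}$, has integral $1$, and satisfies $(v^\sharp)^\sharp=v-\eta_\rho*v$.

For $R,\ell>0$, we denote by $\psi\in C_c^\infty(B_{R+\ell})$ a function with $0\le\psi\le1$, $\psi=1$ on $B_R$ and $|\partial^\gamma\psi|\le c_\gamma\ell^{-|\gamma|}$.

**THEOREM 4.2.** *Let $0<\rho\le\ell\le1$. Assume that $v$ and $f=P(-\Delta)v$ are functions with $|v|+|f|\le\Lambda$ in $B_{R+5\ell}$. Then*

$$\int\psi^2\,v\cdot(f-\eta_\rho*f)\,dx\ \ge\ -c_1\Lambda\,\frac\rho\ell\int_{B_{R+5\ell}}|v|\,dx,\tag{4.2}$$

*where $c_1$ depends only on $P$ and $N$.*

*Proof.* Put $\mathcal E=\Lambda\int_{B_{R+5\ell}}|v|$. Note that $\rho^2\le\rho/\ell$.

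*(i) Change of unknowns.* Define $z=U[v]$ and $\tilde f=U^{-T}[f]$, and let $U^0$ be the value of $U$ at $t=0$. By (4.1),

$$\|z-U^0v^\sharp\|_{L^1(B_{R+\ell})}\le c\rho^2\mathcal E/\Lambda,\qquad \|\tilde f-(U^0)^{-T}f^\sharp\|_{L^\infty(B_{R+\ell})}\le c\rho^2\Lambda .$$

Let $P_+$ be the part of $\tilde P$ with nonnegative powers of $\lambda$. Since $\tilde f=(\tilde PU)[v]$, we also have $|\tilde f-P_+(-\Delta)z|\le c\rho^2\Lambda$. Consequently,

$$\int\psi^2v^\sharp\cdot f^\sharp=\int\psi^2z\cdot P_+(-\Delta)z+O(\rho^2\mathcal E).\tag{4.3}$$

*(ii) Estimates for $z$.* Lemma 4.1(i) gives $z_i=(t^{n_i}E_i)[f]+(t^{n_i}E_i')[v]$. Thus, in $B_{R+4\ell}$,

$$|z_i|\le c\Lambda\rho^{2n_i},\qquad|\Delta^{n_i}z_i|\le c\Lambda,\qquad \Lambda\|z_i\|_{L^1}\le c\,\mathcal E.$$

We claim that

$$\int_{B_{R+\ell}}|\partial^\alpha z_i|^2\le c\rho^{2(n_i-|\alpha|)}\mathcal E\qquad(|\alpha|\le n_i).\tag{4.4}$$

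This is clear if $n_i=0$. Otherwise take $\bar x\in B_{R+\ell}$ and put $\hat z(x)=\rho^{-2n_i}z_i(\bar x+\rho x)$. In $B_3$ we have $|\hat z|+|\Delta^{n_i}\hat z|\le c\Lambda$. By interior estimates, the derivatives of $\hat z$ up to order $2n_i-1$ are bounded by $c\Lambda$ in $B_2$. For a fixed $\chi\in C_c^\infty(B_2)$ with $\chi=1$ on $B_1$, it follows that

$$\|\chi\hat z\|_{H^{n_i}}^2\le c\int\chi\hat z\,(-\Delta)^{n_i}(\chi\hat z)\le c\Lambda\int_{B_2}|\hat z|.$$

Scaling back and summing over a covering by balls of radius $\rho$ with bounded overlap proves (4.4).

*(iii) Commutators.* By Lemma 4.1(ii), a power $\lambda^l$ in the $(i,j)$ entry of $P_+$ has $l\le n_j$ and $2l\le n_i+n_j$. Consider

$$\int\psi^2z_i(-\Delta)^lz_j-\int\psi z_i\,(-\Delta)^l(\psi z_j).$$

Expand by Leibniz' rule and integrate by parts until at most $n_j$ derivatives remain on $z_j$. The result is a sum of terms $\int\chi\,\partial^\alpha z_i\,\partial^\beta z_j$ with $\operatorname{supp}\chi\subset B_{R+\ell}$ and

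$$|\alpha|\le n_i,\qquad|\beta|\le n_j,\qquad \iota:=2l-|\alpha|-|\beta|\ge1,\qquad|\chi|\le c\ell^{-\iota}.$$

By (4.4), each term is bounded by

$$c\,\ell^{-\iota}\rho^{\,n_i+n_j-|\alpha|-|\beta|}\mathcal E\le c(\rho/\ell)\,\mathcal E.$$

*(iv) The principal term.* The matrix $P_+$ again satisfies (3.3), because $U^{-1}$ is bounded at infinity and $\tilde P-P_+=O(1/\lambda)$. Plancherel's theorem gives

$$\int\psi z\cdot P_+(-\Delta)(\psi z)\ge-c\|\psi z\|^2_{H^{-1}(\mathbb R^N)}.$$

Now $z=-\operatorname{div}Y$ with $Y=\nabla (tU)[v]$, and $\|Y\|^2_{L^2(B_{R+\ell})}\le c\rho^2\mathcal E$ by (4.1). From $\psi z=-\operatorname{div}(\psi Y)+Y\nabla\psi$ we get $\|\psi z\|_{H^{-1}}^2\le c(\rho/\ell)^2\mathcal E$. Together with (4.3) and (iii), this shows

$$\int\psi^2v^\sharp\cdot f^\sharp\ge-c(\rho/\ell)\,\mathcal E.$$

The left-hand side equals $\int v\cdot(\psi^2f^\sharp)^\sharp$. The function $(\psi^2f^\sharp)^\sharp-\psi^2(f^\sharp)^\sharp$ is supported in $B_{R+2\ell}$ and bounded by $c\Lambda\rho/\ell$. This proves (4.2). $\square$

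## 5. Partial regularity

We first apply (4.2) to the complementarity problem. All balls are centered at a point $x_0$, and $V(R)=\int_{B_R}\sum_iv_i\,dx$.

**LEMMA 5.1.** *Let $P$ satisfy (3.3) and put $\sigma=N+2\deg P$, where $\deg0:=0$. Assume that, in a ball $B_{r_0}$ with $r_0\le1$,*

$$v\ge0,\qquad v\cdot g=0,\qquad g=f+h,\qquad f=P(-\Delta)v,\qquad|v|+|f|\le\Lambda,$$

*and that $h$ is continuous.*

*(i) For $\delta>0$ there is $\varepsilon_0=\varepsilon_0(P,N,\Lambda,\delta)>0$ with this property: if $r\le r_0$, $h\ge2\delta$ in $B_r$ and $V(r)\le\varepsilon_0r^\sigma$, then $v=0$ in $B_{r/2}$.*

*(ii) If $x_0$ is a Lebesgue point of $g$ and $g(x_0)>0$, then $v=0$ near $x_0$.*

*Proof.* Put $g_\rho=h+\eta_\rho*f$. Since $v\cdot f=-v\cdot h$, Theorem 4.2 yields

$$g_\rho\ge\delta\ \text{ in }B_{R+\ell}\quad\Longrightarrow\quad V(R)\le\frac{c_1\Lambda}{\delta}\,\frac\rho\ell\,V(R+5\ell).\tag{5.1}$$

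Moving $P(-\Delta)$ onto the kernel, we also find

$$|(\eta_\rho*f)(x)|\le c_2\rho^{-\sigma}\int_{B_{2\rho}(x)}\textstyle\sum_iv_i.\tag{5.2}$$

Fix $\theta\in(0,1]$ with $c_1\Lambda\theta/\delta\le2^{-\sigma-1}$.

*(i)* Define

$$R_j=\tfrac r2(1+2^{-j}),\qquad\ell_j=2^{-j}r/20,\qquad\rho_j=\theta\ell_j,$$

so that $R_j=R_{j+1}+5\ell_j$. We claim that $c_2V(R_j)\le\delta\rho_j^\sigma$ for all $j$. For $j=0$ this holds if $\varepsilon_0=\delta(\theta/20)^\sigma/c_2$.

If the claim holds for $j$, then (5.2) gives $g_{\rho_j}\ge\delta$ in $B_{R_{j+1}+\ell_j}$. By (5.1), $V(R_{j+1})\le2^{-\sigma}V(R_j)$, which gives the claim for $j+1$. Letting $j\to\infty$, we obtain $V(r/2)=0$.

*(ii)* Choose $\delta$ with $g(x_0)\ge3\delta$, and take $R=r/2$, $\ell=r/10$, $\rho=\theta\ell$. We have

$$g_\rho=(h-\eta_\rho*h)+\eta_\rho*g.$$

The ratio $\rho/r$ is fixed and $x_0$ is a Lebesgue point, so $\sup_{B_r}|g_\rho-g(x_0)|\to0$ as $r\to0$. By (5.1), $V(r/2)\le2^{-\sigma-1}V(r)$ for all small $r$. Hence $V(r)=O(r^{\sigma+1})$.

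Now (5.2) shows that $(\eta_\rho*f)(x_0)\to0$, and therefore $h(x_0)=g(x_0)\ge 3\delta$. The hypotheses of (i) thus hold for small $r$. $\square$

**THEOREM 5.2.** *Let $Q\ge0$, let the data be smooth and nondegenerate, and let $X=(y,u,p,\mu)$ be a locally bounded solution of the optimality system. There are disjoint open sets $\Omega_I$, indexed by the bases $I$, with the following properties.*

*(i) The relatively closed set $\Sigma=\Omega\setminus\bigcup_I\Omega_I$ has Lebesgue measure zero.*

*(ii) After modification on a null set, $X$ is of class $C^\infty$ in $\Omega\setminus\Sigma$. It is real analytic there if $a$ and $b$ are.*

*(iii) In $\Omega_I$ one has $s_i=0<\mu_i$ for $i\in I$ and $\mu_i=0<s_i$ for $i\notin I$.*

*For nondegenerate data, these conclusions hold in particular for every bounded optimal control satisfying (2.1)–(2.2), provided that $D$ has no zero row.*

*Proof.* Let $I$ be a basis and define $v,g$ by (3.2). In any open set in which $v=0$ a.e., system (3.1) holds with $K=I^c$. Consequently,

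$$(\det L_I)(-\Delta)X=(\operatorname{adj}L_I)(-\Delta)F_I.\tag{5.3}$$

The scalar operator on the left is a nonzero constant or an elliptic operator with constant coefficients. Thus $X$ is smooth in this set, and analytic if the data are.

Let $\Omega_I$ consist of the points near which $v=0$ and at which the smooth function $g$ is positive. These sets are open and disjoint, and (ii), (iii) hold.

By Lemma 3.3, for almost every $x_0$ there is a basis $I$ such that $x_0$ is a Lebesgue point of $g$ with $g(x_0)>0$. By Lemma 3.4, $h$ is continuous and $f=g-h$ is locally bounded. Lemma 5.1(ii) shows that $x_0\in\Omega_I$. This proves (i). The last assertion follows from Theorem 2.1. $\square$

Without a Tikhonov term, compactness arguments give only weak convergence of perturbed controls. Lemma 5.1(i) improves this and identifies the active sets exactly.

**THEOREM 5.3.** *Let $(a^j,b^j)\to(a,b)$ in $C^\infty_{\rm loc}(\Omega)$, where $(a,b)$ is nondegenerate. Let $X^j$ solve the optimality system for $(a^j,b^j)$, and assume that $X^j\rightharpoonup X$ weakly\* in $L^\infty_{\rm loc}$. Then $X$ solves the optimality system for $(a,b)$, and*

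$$X^j\to X\quad\text{in }C^\infty_{\rm loc}(\Omega\setminus\Sigma)\quad\text{and in }L^r_{\rm loc}(\Omega)\ \text{ for all }r<\infty.$$

*On each compact subset of $\Omega_I$, the active set of $X^j$ equals $I$ for all large $j$.*

*Proof.* The linear equations and the sign conditions pass to the limit. By elliptic regularity, $y^j$ and $p^j$ converge locally uniformly. From (2.4),

$$s\cdot\mu=(Cy+b)\cdot\mu+u\cdot\big(B^Tp+(Qw+a)_u\big).$$

This expression is convex in $u$ and linear in $\mu$. Weak lower semicontinuity gives $\int\varphi\,s\cdot\mu\le0$ for $0\le\varphi\in C_c(\Omega)$, so (2.5) holds.

Let $x_0\in\Omega_I$. In a ball around $x_0$ we have $v=0$ and $h=g\ge3\delta>0$. Since $v^j\ge0$ and $v^j\rightharpoonup0$, we get $v^j\to0$ in $L^1$ there. By Lemma 3.4 and compactness, $h^j\to h$ locally uniformly.

Lemma 5.1(i) now gives $v^j=0$ in a fixed smaller ball for large $j$. Interior estimates for (5.3) yield convergence in $C^\infty$, and in particular $g^j>0$. Convergence in $L^r_{\rm loc}$ follows from $|\Sigma|=0$ and dominated convergence. $\square$

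*Remarks.*

(a) Nondegeneracy cannot be omitted for $C^\infty$ data. The minimizer of $\int(u-u_d)^2$ subject to $u\ge0$ is $\max(u_d,0)$. One can choose a smooth $u_d(x_1)$ with a simple zero in every gap of a Cantor set of positive measure.

(b) Convexity cannot be omitted. Every measurable $u$ with $|u|=1$ minimizes $-\int u^2$ subject to $|u|\le1$.

(c) The set $\Sigma$ can have infinite $(N-1)$-dimensional measure. Fuller's extremal [10], viewed as a function of $x_1$, solves the optimality system for the cost $\frac12\int y^2$ with $-\Delta y=u$ and $|u|\le1$. These data are nondegenerate by Lemma 6.1 below, and the control jumps across infinitely many hyperplanes.

## 6. Bottleneck constraints for a single equation

Let $n=m=1$, $k\ge1$ and $\mathcal A=-\Delta+c_0$ with a constant $c_0$. Consider

$$\mathcal Ay=u,\qquad w\cdot Qw=\kappa y^2+\nu u^2,\qquad s_i=\alpha_iy+\beta_iu+b_i\ge0,\tag{6.1}$$

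where $\kappa,\nu\ge0$ and $(\alpha_i,\beta_i)\ne0$. Put

$$R_i=\alpha_i+\beta_i\mathcal A,\qquad H=\kappa+\nu\mathcal A^2,\qquad f_0=-a_y-\mathcal Aa_u.$$

Eliminating $u$ and $p$ from the optimality system gives

$$s_i=R_iy+b_i,\qquad Hy-f_0=\sum_iR_i\mu_i.\tag{6.2}$$

**LEMMA 6.1.** *The data of (6.1) are nondegenerate if the functions*

$$R_ib_j-R_jb_i\quad(i\ne j),\qquad R_if_0+Hb_i\tag{6.3}$$

*are all nonzero almost everywhere. If $R_j=\tau R_i$ with $\tau\in\mathbb R$, the first function may be replaced by $b_j-\tau b_i$.*

*Proof.* We go through the pairs $(I,K)$, using (6.2).

If $I$ contains two indices $i\ne j$, eliminating $y$ from $s_i=s_j=0$ produces the first function. If $I=\{i\}$ and $K$ contains all indices, eliminating $y$ from $s_i=0$ and $Hy=f_0$ produces the second. If $I=\{i\}$ and $K=I^c$, the homogeneous system over $\mathbb R(\lambda)$ has only the zero solution, so the rows are independent.

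The rows are also independent for $I=\emptyset$ if $H\neq0$. If $I=\emptyset$ and $H=0$, elimination produces $f_0$. This function is nonzero a.e., because $R_1f_0$ is. $\square$

For the constraints studied in [14] we obtain the following statement. It includes the linear program $\kappa=\nu=0$.

**COROLLARY 6.2.** *Let $c_0>0$, let $\gamma>0$ be constant, and consider (6.1) with the constraints*

$$0\le u\le b_2+\gamma y,\qquad u\le b_3 .$$

*Let $a,b_2,b_3$ be bounded and analytic in $\Omega$, with $b_2,b_3\ge\varepsilon>0$. Assume that none of the functions*

$$\mathcal Ab_2,\quad\mathcal A(b_3-b_2)-\gamma b_3,\quad\mathcal Af_0,\quad(\mathcal A-\gamma)f_0-Hb_2,\quad\mathcal Af_0-Hb_3$$

*vanishes identically. Then every optimal control has locally bounded multipliers, and the control and these multipliers are analytic outside a relatively closed null set.*

*Proof.* Nonnegative controls have nonnegative states. Thus $u_0=u_1=\varepsilon/2$ satisfy (2.1)–(2.2), with $\varepsilon/2$ in place of $\varepsilon$. Up to sign, the listed functions and $b_3$ are those of Lemma 6.1. Theorem 5.2 applies. $\square$

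The same argument covers bounded optimal controls under the Lavrentiev type constraints $u\ge0$, $\epsilon u+y+b_2\ge0$ of [14, Section 7], where $\epsilon>0$. Here $u_0=u_1$ is a large constant, and the functions to be checked are $\mathcal Ab_2$, $\mathcal Af_0$ and $(1+\epsilon\mathcal A)f_0+Hb_2$.

## 7. The case of a pure state constraint

We now assume $\beta_i\ne0$ for $1\le i\le k$ and add to (6.1) the constraint

$$s_0:=y-y_c\ge0,\tag{7.1}$$

where $y_c$ is bounded and smooth. Thus $R_0=1$ and $b_0=-y_c$. The multiplier $\mu_0$ is a measure, so Theorem 4.2 is not available. For a single equation, a direct energy estimate replaces it.

We use the following result of Ambrosio, Ponce and Rodiac [2]. If $\pi\in L^1_{\rm loc}$ and $\Delta\pi$ is a locally finite measure, then the absolutely continuous part of $\Delta\pi$ vanishes a.e. on $\{\pi=0\}$.

**THEOREM 7.1.** *Let $u$ be a bounded optimal control for (6.1), (7.1) that satisfies (2.1)–(2.2), and take $p,\mu$ from Theorem 2.1. Assume that the functions of Lemma 6.1, formed for $0\le i,j\le k$, are nonzero a.e.*

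*Then, outside a relatively closed null set, the active sets are locally constant and $y,u,p,\mu_0,\dots,\mu_k$ are smooth functions. They are analytic there if the data are. In particular, the boundary of the contact set $Z=\{y=y_c\}$ has measure zero.*

*Proof.* In the open set $\Omega\setminus Z$ we have $\mu_0=0$, and Theorems 2.1 and 5.2 apply. It remains to consider $Z$. Put

$$z=y-y_c,\qquad s_i^c=R_iy_c+b_i,\qquad F=Hy_c-f_0 .$$

By assumption, $s_i^c$ and $F$ are nonzero a.e. All sums below run over $i\ge1$.

*(i) Signs on $Z$.* Almost everywhere on $Z$ we have $\mathcal Az=0$, hence $s_i=s_i^c>0$ and $\mu_i=0$ for $i\ge1$. The function $\pi=p+\nu\mathcal Ay_c+a_u$ satisfies

$$\pi=\sum\beta_i\mu_i-\nu\mathcal Az,\qquad\mathcal A\pi=\kappa z+F-\mu_0-\sum\alpha_i\mu_i.\tag{7.2}$$

It vanishes a.e. on $Z$. By [2], the density of $\mu_0$ equals $F$ a.e. on $Z$, so $F>0$ a.e. on $Z$.

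Thus almost every $x_0\in Z$ is a density point of $Z$ near which $F\ge\delta$ and $s_i^c\ge\delta$ for some $\delta>0$. We fix such a point and show that $z=0$ near it.

*(ii) An energy estimate.* Since $z\ge0$ and $\Delta z$ is locally bounded, we have $|\nabla z|^2\le cz$ near $x_0$. This follows from Harnack's inequality and the interior gradient estimate on the ball of radius $\sqrt{z(x)}$ around $x$. In other words, $\sqrt z$ is Lipschitz continuous near $x_0$.

Take $\psi$ as in Section 4 and put $\mathcal R=-2\nabla\psi\cdot\nabla z-z\Delta\psi$. Test the second equation of (7.2) with $\psi z$. This is justified by mollification, since $\psi z$ is continuous and has a bounded Laplacian. Using $z\mu_0=0$ and $\mu_iR_iz=-\mu_is_i^c$, we get

$$\int\psi\Big(\kappa z^2+Fz+\nu|\mathcal Az|^2+\sum s_i^c\mu_i\Big)dx=\int\pi\,\mathcal R\,dx.$$

For $V(R)=\int_{B_R}\big(z+\sum\mu_i+\nu|\mathcal Az|^2\big)dx$, the first equation of (7.2) now gives

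$$V(R)\le c\|\mathcal R\|_{L^\infty}V(R+\ell)+c\big(\nu\|\mathcal R\|_{L^2}^2\,V(R+\ell)\big)^{1/2}.\tag{7.3}$$

*(iii) Decay at $x_0$.* Take $R=r/2$ and $\ell=r/4$. As $x_0$ is a density point, $\operatorname{dist}(x,Z)=o(r)$ uniformly in $B_r$. Hence $\|\mathcal R\|_{L^\infty}=o(1)$.

Both $z$ and $\nabla z$ vanish on $Z$, and $|B_r\setminus Z|=o(r^N)$. Hölder's inequality, Sobolev's inequality and the interior $H^2$ estimate give

$$\int_{B_{3r/4}}\big(r^{-4}z^2+r^{-2}|\nabla z|^2\big)\le o(1)\int_{B_r}\big(|\mathcal Az|^2+r^{-4}z^2\big).$$

By (7.3), the quantity $\tilde V(r)=V(r)+\nu r^{-4}\int_{B_r}z^2$ satisfies $\tilde V(r/2)\le o(1)\tilde V(r)$. Therefore $V(r)$ decays faster than every power of $r$.

*(iv) Vanishing near $x_0$.* Suppose that $z\le\theta\ell^4$ in $B_{R+2\ell}$, where $\theta\le1$. Then

$$\|\mathcal R\|_{L^\infty}\le c\theta^{1/2},\qquad\int_{B_{R+2\ell}}z^2\le\theta\ell^4\,V(R+2\ell).$$

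Caccioppoli's inequality reads

$$\int_{B_{R+\ell}}|\nabla z|^2\le c\int_{B_{R+2\ell}}\big(z|\mathcal Az|+\ell^{-2}z^2\big).$$

It yields $\nu\|\mathcal R\|^2_{L^2}\le c\theta^{1/2}V(R+2\ell)$. Thus (7.3) gives $V(R)\le c\theta^{1/4}V(R+2\ell)$. Put $\sigma=2N+4$ and fix $\theta$ so small that $c\theta^{1/4}\le2^{-\sigma}$.

If instead $z(x)>\theta\ell^4$ at some $x\in B_{R+2\ell}$, then $z\ge\theta\ell^4/4$ in a ball of radius $c\sqrt\theta\,\ell^2$ around $x$, because $\sqrt z$ is Lipschitz continuous. Consequently there is $\varepsilon_0>0$ such that, for small $R$ and $\ell$,

$$V(R+5\ell)\le\varepsilon_0\ell^\sigma\quad\Longrightarrow\quad V(R)\le2^{-\sigma}V(R+5\ell).$$

Use the radii $R_j$ and widths $\ell_j$ from the proof of Lemma 5.1. By (iii), $V(R_0)\le\varepsilon_0\ell_0^\sigma$ if $r$ is small. Induction gives $V(R_j)\le\varepsilon_0\ell_j^\sigma$ for all $j$, so $V(r/2)=0$.

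In $B_{r/2}$ we therefore have

$$y=y_c,\qquad u=\mathcal Ay_c,\qquad p=-\nu\mathcal Ay_c-a_u,\qquad\mu_0=F>0,$$

and $\mu_i=0<s_i$ for $i\ge1$. All these functions are smooth, and analytic if the data are. Since this holds near almost every point of $Z$, the proof is complete. $\square$
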